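# A Short Proof of the Bicriteria Bound for Bounded-Hops Power Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In Min-Power Bounded-Hops Broadcast we are given an $n$-vertex digraph with nonnegative, possibly asymmetric, arc costs, a root $r$, and a hop bound $d$. We seek a spanning outgoing arborescence rooted at $r$, of depth at most $d$ and minimum power, where each vertex pays for its most expensive outgoing arc. Calinescu, Kapoor, and Sarwat gave an $(O(\log n),O(\log n))$ bicriteria approximation. They combine a search for the optimum value, budgeted set coverage, a spider decomposition, and a greedy construction of low-density branches.

We prove their theorem without any of these ingredients. Our algorithm raises a threshold geometrically and buys, in arbitrary order, bundles of paths that fit under it. The analysis consists of one double count and one recurrence. With $K=\lceil\log_{3/2}n\rceil+1$, on every feasible instance we obtain, in deterministic polynomial time, depth at most $Kd$ and power at most $6K$ times the optimum for depth $d$. Their bicriteria bounds for strong and symmetric connectivity follow by one reduction.

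## 1 Introduction

A wireless node saves energy by transmitting at low power and letting other nodes relay its messages. Each relay adds delay, so one wants a network that uses both little power and few hops.

We model the network by a digraph $G=(V,E,c)$ on $n\ge2$ vertices. The nonnegative rational *cost* $c(uv)$ is the power that $u$ needs to reach $v$. One transmission serves all receivers in range. For a set of arcs $H$ we therefore put

$$p_H(u)=\max_{uv\in H}c(uv),\qquad p(H)=\sum_{u\in V}p_H(u),$$

where an empty maximum is $0$, and we call $p(H)$ the *power* of $H$. Given a positive integer $d$, Calinescu, Kapoor, and Sarwat [4] minimize $p(H)$ under three constraints:

1. **Broadcast:** $H$ is a spanning outgoing arborescence with a given root $r$ and depth at most $d$.
2. **Strong Connectivity:** every vertex reaches every other vertex using at most $d$ arcs of $H$.
3. **Symmetric Connectivity:** the pairs joined by $H$ in both directions form a graph on $V$ of diameter at most $d$.

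In the *Euclidean case* the vertices are points and $c(uv)=\|u-v\|^\kappa$ for a constant $\kappa\ge1$.

The central result of [4], their Theorem 7, is a polynomial-time algorithm for Broadcast with arbitrary costs. If some solution has power at most $B$, it returns an arborescence of depth $O(d\log n)$ and power $O(B\log n)$. The algorithm finds $B$ by binary search and shrinks a set of representatives in phases. Each phase approximates a budgeted coverage problem with exponentially many sets. Each step of that approximation grows a branch of low power per covered vertex. To show that such a branch is found, the optimum is decomposed into spiders, and the greedily chosen paths are compared with the legs of a good spider.

We know of no other proof for this directed model. For undirected graphs with edge costs, Marathe et al. [10] obtained the corresponding bounds by repeated matchings, which Hershkowitz and Huang [7] replaced by random sampling. Both methods join representatives to one another by separately paid paths. In our setting two representatives may have only a common ancestor, and one expensive transmission may have to be shared by many of them. For undirected graphs with node costs, Bateni, Hajiaghayi, and Liaghat [1] and Koutsoutis et al. [9] give logarithmic approximations that avoid spider decompositions but do not bound hops. Gholami and Hajiaghayi [5] obtain logarithmic bicriteria bounds in undirected graphs, even for arbitrary terminal pairs, by a considerably longer LP rounding argument.

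We give a short, self-contained proof of the theorem of [4], with explicit constants. The point is that a phase need not optimize anything or meet a coverage target. It fixes a threshold $\rho$ and buys bundles of paths, called *fans*, at a price of at most $2\rho$ per representative, until it is stuck. A direct count shows that at most $\mathrm{OPT}/\rho$ representatives are then left unserved. The thresholds are fixed in advance, so the optimum value is never guessed and the number of phases is logarithmic by definition. The only subroutines are Bellman–Ford and breadth-first search.

Several ideas are borrowed. Phases and representatives come from [10] and [4]. A fan is a thresholded form of the spider of Klein and Ravi [8], which was adapted to power assignment in [3]. Lemma 1 is a directed, hop-bounded counterpart of the lower bound from disks of equal radius in [1], proved there by LP duality; see also the earlier LP analysis in [6]. Charging each geometric cost scale to the optimum is familiar from online network design [2], and geometric thresholds with truncated paths also appear in [5]. Our contribution is the observation that, with the definition of a fan below, maximality and a double count replace the inner machinery of [4].

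Section 2 contains the whole proof for Broadcast. Sections 3 and 4 deduce the results for the other two constraints, Section 5 treats Euclidean Broadcast, and Section 6 concludes.

## 2 Min-Power Bounded-Hops Broadcast

In this section $G$ need not be complete. We assume only that a solution exists, and we write $\mathrm{OPT}$ for the minimum power of one. We may assume $d\le n-1$.

Write $c(H)$ for the total cost of the arcs in $H$. By its definition, power is monotone, satisfies $p(H\cup H')\le p(H)+p(H')$, and satisfies $p(H)\le c(H)$, with equality for a simple directed path.

**Paths.** A *$d$-path* is a directed walk with at most $d$ arcs, and its cost is the sum of the costs along the walk. Let $L$ be the least number such that every vertex is reached from $r$ by a $d$-path of cost at most $L$. The paths from the root in an optimum arborescence show that

$$L\le \mathrm{OPT}. \tag{1}$$

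**Fans.** Let $\rho\ge0$ and $U\subseteq V$. A *$\rho$-fan on $U$* consists of $k\ge2$ nonempty $d$-paths from a common vertex, the *hub*, to $k$ distinct vertices of $U$, the *ends*, such that in each path

- the first arc costs at most $k\rho$, and
- the remaining arcs together cost at most $\rho$.

The hub may be any vertex of $G$, and the paths may overlap. All first arcs leave the hub, so together they have power at most $k\rho$. The remaining arcs have total cost at most $k\rho$. Hence

$$\text{a $\rho$-fan with $k$ ends has power at most } 2k\rho. \tag{2}$$

### 2.1 Main Algorithm

Phase $i$ starts with a set $P_i$ of representatives that remain to be reached. Those that are cheap to reach from $r$ are connected directly. Among the others, the ends of a fan are replaced by its hub for as long as possible. Hubs are set aside until the next phase.

**Algorithm 1** Broadcast

**Require:** A feasible instance $(G,r,d)$.

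**Ensure:** A spanning arborescence rooted at $r$, of depth at most $Kd$ and power at most $6K\cdot\mathrm{OPT}$, where $K=\lceil\log_{3/2}n\rceil+1$.

```
1:  P_0 ← V \ {r};  Q ← ∅
2:  for i = 0, 1, ..., K−1 do
3:      ρ_i ← (3/2)^i · L/n;  U ← P_i;  R ← ∅
4:      while some t ∈ U has a d-path from r of cost at most ρ_i do
5:          add the arcs of the path to Q;  delete t from U
6:      while there is a ρ_i-fan on U do
7:          add its arcs to Q;  delete its ends from U;  add its hub to R
8:      P_{i+1} ← (U ∪ R) \ {r}
9:  output a breadth-first search arborescence of (V,Q) rooted at r
```

All choices in lines 4–7 are arbitrary.

### 2.2 Determining a Fan

The Bellman–Ford recurrence computes a cheapest $j$-path between every two vertices, for every $j\le d$. This gives $L$ and implements line 4.

For line 6, try every hub $v$ and every $k\in\{2,\dots,n\}$. List the vertices $t\in U$ for which some arc $vu$ has cost at most $k\rho_i$ and the cheapest $(d-1)$-path from $u$ to $t$ has cost at most $\rho_i$. The latter path may be empty. A fan with hub $v$ and $k$ ends exists exactly when at least $k$ vertices are listed, and any $k$ of them give one.

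Every iteration of either while loop shrinks $U$, so the algorithm runs in polynomial time.

### 2.3 Analysis and Correctness

We first bound the number of vertices on which a phase can get stuck. The bounds on depth and power come next.

**Lemma 1.** *Let $\rho\ge0$ and $U\subseteq V$. Suppose that no vertex of $U$ has a $d$-path from $r$ of cost at most $\rho$, and that there is no $\rho$-fan on $U$. Then $\rho|U|\le\mathrm{OPT}$.*

*Proof.* Let $T$ be an optimum arborescence. For $t\in U$, the path of $T$ from $r$ to $t$ costs more than $\rho$. Let $S_t$ be the suffix of this path with the fewest arcs that still costs more than $\rho$. Without its first arc, $S_t$ costs at most $\rho$.

Say that $t$ *uses* a vertex $v$ if an arc of $S_t$ leaves $v$. Let every used vertex $v$ divide the amount $p_T(v)$ equally among its users. At most $\mathrm{OPT}$ is handed out, so it suffices to show that every $t\in U$ receives more than $\rho$.

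If $t$ is the only user of each vertex it uses, it receives at least $c(S_t)>\rho$.

Otherwise $t$ uses a vertex $v$ that has $k\ge2$ users. For each such user $s$, take the part of $S_s$ from $v$ to $s$. This is a nonempty $d$-path whose first arc costs at most $p_T(v)$ and whose remaining arcs cost at most $\rho$ in total. These $k$ paths do not form a $\rho$-fan, so $p_T(v)>k\rho$. Thus $t$ receives more than $\rho$ from $v$ alone. □

**Lemma 2.** *The output spans $V$ and has depth at most $Kd$.*

*Proof.* Every vertex of $P_i$ is reached from $P_{i+1}\cup\{r\}$ by a $d$-path in $Q$. Indeed, it is connected to $r$ in line 5, connected to a hub in line 7, or kept in $P_{i+1}$. Since $\rho_{K-1}\ge L$, lines 4–5 empty $U$ in the last phase, and so $P_K=\emptyset$. Concatenating at most $K$ such paths leads from $r$ to any vertex of $P_0$. □

**Lemma 3.** *The output has power at most $6K\cdot\mathrm{OPT}$.*

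*Proof.* We show by induction that $\rho_i|P_i|\le3\,\mathrm{OPT}$ for $0\le i<K$. For $i=0$, (1) gives $\rho_0|P_0|\le L\le\mathrm{OPT}$.

Let $U_i$ be the set $U$ at the end of phase $i$. Both while loops have stopped and $U$ only shrinks during the phase, so Lemma 1 gives $\rho_i|U_i|\le\mathrm{OPT}$. Each fan deletes at least two vertices and contributes one hub, so

$$|P_{i+1}|\le |U_i|+\frac{|P_i|-|U_i|}{2}=\frac{|P_i|+|U_i|}{2}.$$

Multiplying by $\rho_{i+1}=\frac32\rho_i$ completes the induction:

$$\rho_{i+1}|P_{i+1}|\le\tfrac34\bigl(\rho_i|P_i|+\rho_i|U_i|\bigr)\le\tfrac34\bigl(3\,\mathrm{OPT}+\mathrm{OPT}\bigr)=3\,\mathrm{OPT}.$$

By line 4 and (2), phase $i$ adds power at most $2\rho_i$ for each vertex deleted from $U$. It therefore adds at most $2\rho_i|P_i|\le6\,\mathrm{OPT}$. There are $K$ phases, and the output is contained in $Q$. □

Section 2.2 and the last two lemmas give the main theorem.

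**Theorem 4.** *On every feasible instance of Min-Power Bounded-Hops Broadcast with nonnegative, possibly asymmetric, costs, Algorithm 1 runs in polynomial time. It returns a spanning arborescence rooted at $r$, of depth at most $Kd$ and power at most $6K\cdot\mathrm{OPT}$, where $K=\lceil\log_{3/2}n\rceil+1$. In particular, if a solution of power at most $B$ exists, the output has depth $O(d\log n)$ and power $O(B\log n)$.*

## 3 Min-Power Bounded-Hops Strong Connectivity

From now on $G$ is complete, as in [4]. That paper handles the other two constraints by modifying its subroutines. We use Theorem 4 as a black box, after subdividing arcs.

Given nonnegative arc functions $a$ and $b$, define the *weight* of an outgoing arborescence $A$ as

$$w(A)=\sum_{u\in V}\max_{uv\in A}a(uv)+\sum_{uv\in A}b(uv).$$

**Lemma 5.** *Let $w^*$ be the minimum weight of a spanning outgoing arborescence with root $r$ and depth at most $d$. In polynomial time one can find a spanning outgoing arborescence with root $r$, depth at most $3Kd$, and weight at most $12Kw^*$.*

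*Proof.* Form a digraph $G'$ whose vertices are $V$ and a new vertex $x_{uv}$ for each arc $uv$ of $G$. Its arcs are

- $u\to x_{uv}$, of cost $a(uv)$;
- $x_{uv}\to v$, of cost $b(uv)$;
- $v\to x_{uv}$, of cost $0$.

Take an arborescence attaining $w^*$, subdivide its arcs, and attach every unused $x_{uv}$ to $v$. The result spans $G'$, has depth at most $2d+1$, and has power $w^*$.

The digraph $G'$ has $n^2$ vertices, and $\lceil\log_{3/2}n^2\rceil+1\le2K$. Theorem 4 therefore gives a spanning arborescence $A'$ of $G'$ with depth at most $2K(2d+1)$ and power at most $12Kw^*$.

In $A'$, the parent of a vertex $v\in V\setminus\{r\}$ is some $x_{uv}$. The parent of that $x_{uv}$ cannot be $v$, so it is $u$. The corresponding arcs $uv$ form a spanning arborescence $A$ of $G$ with $w(A)\le p(A')$. Its depth is at most $K(2d+1)\le3Kd$. □

Now let $\mathrm{OPT}$ be the optimum for Strong Connectivity, and fix any vertex $r$. By breadth-first search, an optimum solution contains an outgoing and an incoming spanning arborescence at $r$, each of depth at most $d$ and power at most $\mathrm{OPT}$.

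Theorem 4 approximates the outgoing one. In an incoming arborescence each vertex has at most one outgoing arc, so power equals cost. We approximate it by applying Lemma 5 with $a=0$ and $b(uv)=c(vu)$ and reversing the output. The union of the two computed arborescences joins every ordered pair through $r$, which proves:

**Theorem 6.** *For Min-Power Bounded-Hops Strong Connectivity, one can find in polynomial time a spanning subgraph of directed diameter at most $4Kd$ and power at most $18K\cdot\mathrm{OPT}$.*

## 4 Min-Power Bounded-Hops Symmetric Connectivity

Fix any root $r$, and put $a(uv)=c(uv)$ and $b(uv)=c(vu)$. For an outgoing arborescence $A$, let $\hat A$ consist of its arcs and their reversals. In $\hat A$, a vertex $v$ pays the larger of $p_A(v)$ and the cost of the arc to its parent, taken as $0$ for the root. The weight $w(A)$ counts the sum of these two numbers. Hence

$$p(\hat A)\le w(A)\le2p(\hat A).$$

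Let $\mathrm{OPT}$ be the optimum for Symmetric Connectivity. A breadth-first search tree of the undirected graph of an optimum solution shows that $w^*\le2\,\mathrm{OPT}$. We compute $A$ by Lemma 5 and return $\hat A$, whose diameter is at most twice the depth of $A$. This proves:

**Theorem 7.** *For Min-Power Bounded-Hops Symmetric Connectivity, one can find in polynomial time a bidirected spanning tree of diameter at most $6Kd$ and power at most $24K\cdot\mathrm{OPT}$.*

## 5 Min-Power Bounded-Hops Broadcast in the Euclidean Case

The shortcutting step of [4, Section 5] applies to our output unchanged. We include their argument for completeness.

Let $A$ be the output of Algorithm 1, and call a vertex an *anchor* if its depth is a multiple of $K$. Reattach every vertex other than $r$ to its nearest proper ancestor that is an anchor. A vertex of depth $h$ now has depth $\lceil h/K\rceil\le d$.

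To bound the power, let $V_u$ consist of an anchor $u$ and the non-anchors reattached to it. These sets partition $V$. A new arc $uv$ replaces a path $S$ of $A$ with at most $K$ arcs, whose tails are distinct vertices of $V_u$. By the triangle inequality and convexity,

$$c(uv)\le K^{\kappa-1}c(S)\le K^{\kappa-1}\sum_{x\in V_u}p_A(x).$$

Only anchors transmit in the new arborescence, so its power is at most $K^{\kappa-1}p(A)$. With Theorem 4 we obtain:

**Theorem 8.** *In the Euclidean case with exponent $\kappa\ge1$, Min-Power Bounded-Hops Broadcast has a polynomial-time $6K^\kappa$-approximation algorithm whose output has depth at most $d$.*

## 6 Conclusions and Open Problems

The bicriteria bounds of [4] follow from one fact: a set of vertices with no cheap path from the root and no $\rho$-fan has at most $\mathrm{OPT}/\rho$ elements.

The proof needs the optimum to span $V$, because any vertex can become a hub and later be subject to Lemma 1. It therefore does not extend to directed multicast. We also do not treat the Euclidean bounds for strong and symmetric connectivity that are announced without proof as Theorem 12 of [4].

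Each of our phases can add $d$ hops. We do not know whether, for arbitrary costs, depth $o(d\log n)$ can be achieved in polynomial time while keeping power $O(\mathrm{OPT}\log n)$.
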